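\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Stable Parties:\\ Dimension Four Is Critical in a Spatial Random Matching Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how likely a person is to be left alone in a stable matching when people know only those near them. Men and women are placed on a $D$-dimensional torus by independent Poisson processes of intensity $d$. A man and a woman at distance $s$ are acquainted with probability $e^{-\pi s^2}$, and everyone ranks their roughly $d$ acquaintances uniformly at random. As $d\to\infty$, on any torus of side at least $e^d$, we show that the probability of being unmatched is asymptotic to
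$$\frac{c_1}{d^{2/3}(\log d)^{1/3}},\qquad \frac{1}{d\log d},\qquad \frac{c_3}{d^{2}(\log d)^{3}}$$
in dimensions $1$, $2$, and $3$, and equals $\exp(-d^{1/2+o(1)})$ in each dimension $D\ge 4$. The average rank of a partner is $d^{1-o(1)}$ for $D\le 3$ and $d^{1/2+o(1)}$ for $D\ge 4$. So the exponents known for random markets without geometry hold in this model exactly when $D\ge4$.
\end{abstract}

\section{Introduction}

At a crowded party, you can only talk with someone who is standing nearby. Does this make you more likely to end up talking with nobody? \citet{peng} showed that when people around a large circular table rank their two neighbors at random, a person is unmatched in a stable matching with probability close to $1/9$, and asked what happens on other graphs. For graphs without geometry, the answer is known. If men and women have about $d$ acquaintances each, drawn at random from a large balanced population and ranked at random, then a person is unmatched with probability about $e^{-\sqrt d}$ and gets about their $\sqrt d$-th choice \citep{arnosti,kmq}.

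We show that both predictions fail in a spatial market of dimension one, two, or three. Men and women are scattered over a $D$-dimensional torus of side at least $e^d$ by independent Poisson processes of the same intensity $d$. A man and a woman at distance $s$ are acquainted with probability $e^{-\pi s^2}$, so a person again has about $d$ acquaintances. Preferences are still uniformly random. The case $D=1$ is a long round table, and the case $D=2$ is a ballroom (or a country).

\begin{theorem}\label{thm1}
Fix $D$ and let $d\to\infty$ in this model. When $D\le 3$, the probability $f(d)$ that a given person is unmatched in a stable matching is
\begin{equation}
(c_D+o(1))\; d^{-\frac{2}{4-D}}\,(\log d)^{-\frac{D}{4-D}},
\end{equation}
where $c_1$ and $c_3$ are positive constants and $c_2=1$. When $D\ge 4$, it is
\begin{equation}
\exp\bigl(-d^{1/2+o(1)}\bigr).
\end{equation}
\end{theorem}

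Here is where the exponents come from. A region of side $\ell$ has a chance surplus of about $\sqrt{d\ell^D}$ people on one side, say men. To work off the surplus, its men must on average choose partners farther out than themselves. They do so only if the men farther out have more options. The logarithm of the number of options turns out to behave like an electric potential, and expelling the surplus takes a potential difference of about $\sqrt{\ell^{4-D}/d}$. But nobody has many more than $d$ options, so the potential varies by at most about $\log d$. When $D\le3$, this allowance runs out at the length $L\approx(d\log^2d)^{1/(4-D)}$. The surplus at that length, a fraction $(dL^D)^{-1/2}$ of the population, stays unmatched.

In low dimensions, then, the market contains large regions in which men do very badly, and others in which women do. This shows up in the average rank that people give their partners, where rank $1$ is best.

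\begin{theorem}\label{thm2}
Fix $D$ and let $d\to\infty$ in the same model. Whichever stable matching is selected, the average rank $g(d)$ on each side is $d^{1-o(1)}$ when $D\le 3$, and $d^{1/2+o(1)}$ when $D\ge4$.
\end{theorem}

For $D\le3$, even the proposing side in deferred acceptance therefore does only a factor $d^{o(1)}$ better, on average, than it would with a random acquaintance.

The main difficulty is that a stable matching does not optimize any quantity we could estimate, and the effect we are after builds up over long distances, where small local errors could swamp it. The proof rests on an exact identity (Lemma~\ref{lem:newcomer}(ii)): the expected displacement from a newcomer to his best stable partner is the gradient of a bounded potential. We use the monotonicity of stable matchings to turn this into a linear equation for the whole market. For $D\le3$, the equation leads to a concave maximization problem whose derivative is $f(d)$, up to normalization.

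Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} constructs the potential and derives its equation. Sections~\ref{sec:unmatched} and~\ref{sec:rank} prove Theorems~\ref{thm1} and~\ref{thm2}. Section~\ref{sec:greedy} takes up a second question of Peng's, and shows that randomized greedy matching leaves polynomially more people unmatched in this model, in every dimension. Section~\ref{sec:conclusion} lists what remains open.

\section{Related work}\label{sec:related}

The closest results concern random preferences on random graphs. \citet{arnosti} analyzes lists of constant length. His formula gives an unmatched fraction $e^{-t}$ with $t^2=d(1-e^{-t})$; see also \citet[Lemma 1]{aguiar}. \citet{kmq} obtain rank about $\sqrt d$ and unmatched fraction about $e^{-\sqrt d}$ in nearly balanced markets of size $n$ with $1\ll d\ll\log^2n$. They conclude that the advantage of the short side, found for complete lists by \citet{akl}, disappears in this range. Our markets are in the same range and are balanced on average, yet for $D\le3$ the advantage returns region by region. \citet{pittel} and \citet{potukuchi} study the degree at which a stable matching becomes perfect. \citet{menzel} and \citet{abz} describe dense markets by scaling factors attached to the agents, and our potential plays the role of the logarithm of such a factor.

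Space has entered stable matching in other ways. \citet{mertens} studies numerically whether stable matchings exist on grids with random preferences. \citet{rheingans} shows that localized preferences can produce large cores. \citet{hpps} study stable matchings of Poisson processes in which everyone prefers closer partners, so that the matching is unique and is found greedily. In our model, distance determines only who knows whom.

Several of our tools are borrowed. The description of a newcomer's options is due to \citet{ght}, and differentiating a Gaussian kernel to get a conditional mean is the idea behind Tweedie's formula. Approximating a matching by a Poisson equation, smoothed by the heat kernel, comes from work on minimum-cost Euclidean matching \citep{clps,ast}. Obstacle problems are known to govern optimal transport when mass may be discarded \citep{cm}. Dimension four is critical, for a similar reason, in two-type annihilation \citep{bl} and in the divisible sandpile \citep{lmpu}. Our contribution is to show that stable matching with random preferences follows such a description.

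\section{Model}\label{sec:model}

We describe who knows whom, then preferences, and then stability.

\paragraph{People in space.}
Let $\mathbb T=(\mathbb R/R\mathbb Z)^D$, where $R\ge e^d$ is an integer. The difference of two points means the shortest vector between them. Men and women form independent Poisson processes of intensity $d$ on $\mathbb T$, and we identify people with their positions. Each man $m$ and woman $w$ are independently \emph{acquainted} with probability $K(m-w)$, where $K(z)=e^{-\pi|z|^2}$.

\paragraph{Preferences over acquaintances.}
Man $m$ gives woman $w$ a score $X_{mw}$, and she gives him a score $Y_{mw}$. All scores are independent and uniform on $[0,1]$. Lower scores are better, and being unmatched has score $1$. The positions, acquaintances, and scores make up the \emph{market} $\omega$.

We write $\omega^z$ for the market with a \emph{newcomer} added at $z$, whose acquaintances and scores are drawn afresh. The newcomer is a man unless we say otherwise. Every statement about men has a counterpart for women. The Mecke formula \citep[Chapter 4]{lp} says that
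\begin{equation}\label{eq:mecke}
\E\,\frac1d\sum_m F(m,\omega)=\int_{\mathbb T}\E F(z,\omega^z)\,dz .
\end{equation}

\paragraph{Stable matching.}
A matching of acquaintances is \emph{stable} if no acquainted pair would both rather be with each other. We use three classical facts \citep[see][Chapter 2]{rs}, the first going back to \citet{gs}.
\begin{enumerate}
\item[(S1)] There is a stable matching $\mu_M$ that is best for every man and worst for every woman, and a stable matching $\mu_W$ with the roles reversed.
\item[(S2)] The same people are unmatched in all stable matchings.
\item[(S3)] Adding a man makes every woman weakly better off and every other man weakly worse off, in both $\mu_M$ and $\mu_W$.
\end{enumerate}
Let $f=f(d)$ be the expected number of unmatched men divided by $dR^D$. A man's \emph{rank} is the number of acquaintances he likes at least as much as his outcome. Let $g(d)$ be the expected sum of the men's ranks, in the selected stable matching, divided by $dR^D$. All our estimates are uniform in $R$, so they also hold if $R\to\infty$ first.

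\section{Analysis of stable matchings}\label{sec:analysis}

This section defines a potential $\theta$, shows that it satisfies an approximate Poisson equation (Proposition~\ref{prop:equation}), and shows that it is nearly constant over short distances (Lemma~\ref{lem:flat}). Throughout, $d$ is large, the positive constants $c$ and $C$ depend only on $D$, and $\Ot$ hides a fixed power of $\log d$. We put $\kappa=1/(2\pi)$.

\paragraph{The options of a newcomer.}
Let $x_m$ be the score $m$ gives his outcome in $\mu_M$, and let $y_w$ be the score $w$ gives her outcome in $\mu_W$. For a person $v$, let $J_v$ be the vector from $v$ to their best stable partner, with $J_v=0$ if $v$ is unmatched. Call $v$ \emph{torn} if their partners in $\mu_M$ and $\mu_W$ differ. The \emph{menu} of a newcomer at $z$ consists of his acquaintances $w$ with $Y_{zw}<y_w(\omega)$.

\begin{lemma}[{\citealp[Theorem 3.2]{ght}}]\label{lem:menu}
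In any market, a newcomer's partner in $\mu_M(\omega^z)$ is his favorite woman on his menu. He is unmatched if the menu is empty.
\end{lemma}

Given $\omega$, the women are on the menu independently, with probabilities $q_w(z)=K(z-w)y_w$. Define
\[
\Lambda(z)=1+\sum_w q_w,\qquad
\phi(z)=\int_0^1\frac{1-\prod_w(1-sq_w)}{s}\,ds,\qquad
b_w(z)=\int_0^1\prod_{w'\ne w}(1-sq_{w'})\,ds .
\]
Let $\Lambda^*$ and $\phi^*$ be the corresponding functions for a new woman, defined from the $x_m$. By (S3), a new man can only lower $\Lambda$. We measure his effect at his own position by
\[
\iota(z)=\E\left[1-\frac{\Lambda(z;\omega^z)}{\Lambda(z;\omega)}\;\middle|\;\omega\right].
\]

\begin{lemma}\label{lem:newcomer}
Given $\omega$, the following hold for a newcomer at $z$.
\begin{enumerate}
\item[(i)] His partner in $\mu_M$ is $w$ with probability $q_wb_w$, and $1/\Lambda\le b_w\le\min(1,3/\Lambda)$. Given that his partner is $w$, the score $Y_{zw}$ is uniform on $[0,y_w]$.
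\item[(ii)] We have $0\le\phi-\log\Lambda\le1$, and $\E[J_z\mid\omega]=\kappa\nabla\phi(z)$ for almost every $z$.
\item[(iii)] He is torn with probability at most $d^{-10}+C\iota(z)\log d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma~\ref{lem:menu} and integrate over $s=X_{zw}$. If $N'$ counts the other women on the menu, then $b_w=\E[1/(1+N')]\ge1/\Lambda$ by Jensen's inequality. Also $b_w\le1$, and $b_w\le\int_0^\infty e^{-s(\Lambda-2)}ds\le3/\Lambda$ when $\Lambda\ge3$.

For (ii), note that $\phi$ is the expectation of $1+\frac12+\dots+\frac1N$, where $N$ is the size of the menu. This is at most $1+\log\Lambda$. The lower bound follows from $1-\prod_w(1-sq_w)\ge s\lambda/(1+s\lambda)$, where $\lambda=\Lambda-1$. The function $\phi$ is Lipschitz, and we have $\partial\phi/\partial q_w=b_w$ and $\kappa\nabla q_w=(w-z)q_w$ almost everywhere. So $\kappa\nabla\phi=\sum_w(w-z)q_wb_w$, which is $\E[J_z\mid\omega]$ by (i).

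For (iii), let $\omega^{z,w}$ be $\omega^z$ with any acquaintance between the newcomer and $w$ deleted. Then
\begin{equation}\label{eq:sandwich}
y_w(\omega^z)\le y_w(\omega^{z,w})\le y_w(\omega).
\end{equation}
The second inequality is (S3). The first is Lemma~\ref{lem:menu} applied to $w$, since the deletion can only shrink her menu.

Suppose the newcomer is torn and $w$ is his best stable partner. He prefers her to his partner in $\mu_W(\omega^z)$, so stability forces $y_w(\omega^z)<Y_{zw}$. That matching is still stable in $\omega^{z,w}$. Hence $y_w(\omega^{z,w})<Y_{zw}<y_w(\omega)$. The market $\omega^{z,w}$ is independent of the acquaintance and scores of the pair $zw$. So, by \eqref{eq:sandwich}, the probability that he is torn and $x_z\le s$ is at most
\[
s\sum_wK(z-w)\,\E[y_w(\omega)-y_w(\omega^z)\mid\omega]=s\Lambda(z)\iota(z).
\]
Take $s=\min(1,11\log d/\Lambda)$. If $s<1$, then $\PP(x_z>s\mid\omega)\le e^{1-s\Lambda}\le d^{-10}$.
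\end{proof}

\paragraph{The potential.}
Call a point $z$ \emph{typical} if, in each unit lattice cube $Q$, the numbers of men and of women are both within $d^{0.9}(1+\operatorname{dist}(z,Q)/d)$ of $d$. By Poisson tail bounds, a given point fails to be typical with probability at most $e^{-cd^{0.8}}$. Let $r=\lceil C_0\sqrt{\log d}\,\rceil$ with $C_0$ large. At every $z$ within distance $d$ of a typical point,
\begin{equation}\label{eq:typical}
cd\le\sum_wK(z-w)\le Cd,\qquad \sum_{|w-z|>r}K(z-w)(1+|w-z|)^{D+4}\le d^{-10D}.
\end{equation}
It follows that $|\nabla\log\Lambda|\le Cr$ and $0\le\phi,\phi^*\le 2U$ there, where $U=\frac12\log d+C_1$ for a suitable constant $C_1$.

Whenever we use these bounds, we are integrating over $z$, against a weight of total mass $e^{O(\sqrt d)}$, a quantity whose moments are polynomial in $d$. By H\"older's inequality, points that are not typical then contribute at most $e^{-cd^{0.8}}$. We omit such terms.

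The \emph{potential} $\theta$ is $\frac12(\phi^*-\phi)$, truncated to $[-U,U]$. The truncation has no effect at typical points. The potential is high where women have many options and men have few. We also need the measures
\[
\xi^M=\frac1d\sum_m\delta_m-dz,\qquad \nu^M=\frac1d\sum_{m\text{ unmatched}}\delta_m,\qquad \xi=\xi^M-\xi^W,\qquad\nu=\nu^M-\nu^W,
\]
where $\xi^W$ and $\nu^W$ are the versions for women. So $\xi$ is the surplus of men, and $\nu$ is the surplus of unmatched men.

Let $p_t$ be the kernel of $e^{t\Delta}$ on $\mathbb T$. For a function or measure $F$, write $F_t=F*p_t$. For $1\le\ell\le R$, let $\chi(z)=\ell^{-D}(1+|z|/\ell)^{-D-1}$. Then
\begin{equation}\label{eq:weight}
|\nabla^kp_{\ell^2}|\le C\ell^{-k}\chi\quad(k\le3),\qquad \chi(z+v)\le\chi(z)(1+|v|/\ell)^{D+1}.
\end{equation}

\paragraph{Tilted markets.}
Call a function $\Gamma(\omega)$ \emph{monotone} if a new man never lowers it and a new woman never raises it. By (S3), both $\theta(z)$ and $\nu^M_1(0)$ are monotone. We consider \emph{tilts} $\hE[Z]=\E[\Gamma(\omega)Z]/\E\Gamma$ of two kinds, each with its own range of lengths $\ell$.
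\begin{enumerate}
\item[(A)] $\Gamma$ is monotone with values in $[1,3]$, and $1\le\ell\le d$. This includes $\Gamma=1$.
\item[(B)] $\Gamma=\nu^M_1(0)$, so that $\E\Gamma=f$. Here we require $f\ge e^{-\sqrt d}$, and $1\le\ell\le e^{2\sqrt d}$.
\end{enumerate}
Tilt (B) describes the market as seen from near an unmatched man. Put $H=\log(d/\E\Gamma)$ and $\eps=\sqrt{H/d}$, so that $\eps\le 2d^{-1/4}$. Since $\E\Gamma^2\le C$, H\"older's inequality and interpolation give
\begin{equation}\label{eq:holder}
\hE|Z|\le\bigl(\|\Gamma\|_{L^2(\PP)}/\E\Gamma\bigr)^{2/H}\|Z\|_{L^H(\PP)}\le C\|Z\|_{L^H(\PP)} .
\end{equation}
For a deterministic function $h$, Bernstein's inequality for Poisson integrals gives
\begin{equation}\label{eq:bernstein}
\|\xi^M(h)\|_{L^H(\PP)}\le C\eps\,(\|h\|_2+\|h\|_\infty).
\end{equation}
The next lemma says that a tilted market nearly satisfies the Mecke formula.

\begin{lemma}\label{lem:mecke}
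For either kind of tilt, if $|F(m,\omega)|\le\chi(m)(1+|J_m|)^{D+4}$, then
\[
\hE\,\frac1d\sum_mF(m,\omega)=\int\hE F(z,\omega^z)\,dz+\Ot(\eps\ell^{-D/2}).
\]
\end{lemma}

\begin{proof}
Let $\partial_z\Gamma=\Gamma(\omega^z)-\Gamma(\omega)$. By \eqref{eq:mecke}, the error is $\int\E[\partial_z\Gamma\cdot F(z,\omega^z)]\,dz/\E\Gamma$. Since $\partial_z\Gamma$ has a fixed sign, \eqref{eq:mecke}, \eqref{eq:holder}, and \eqref{eq:bernstein} give
\begin{equation}\label{eq:influence}
\frac1{\E\Gamma}\int\chi(z)\,\E|\partial_z\Gamma|\,dz=|\hE\,\xi^M(\chi)|\le C\eps\ell^{-D/2}.
\end{equation}
This handles the event $|J_z|\le r$. For tilt (A), the event $|J_z|>r$ contributes at most $Cd^{-10D}$ by \eqref{eq:typical}, which is small enough because $\ell\le d$.

For tilt (B), suppose the newcomer's partner in $\mu_M$ is $w$. This matching stays stable if we delete his other acquaintances. By (S2), the set of unmatched people is therefore determined by $\omega$, $w$, and $Y_{zw}$, whatever the position $z$. So Lemma~\ref{lem:newcomer}(i) gives
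\[
\E\bigl[|\partial_z\Gamma|\,\one\{\text{his partner is }w\}\mid\omega\bigr]=\alpha_wK(z-w)b_w(z),
\]
where $0\le\alpha_w\le1$ does not depend on $z$. If $w$ is typical, then $b_w(z)\ge c/d$ for $|z-w|\le1$. Since $b_w\le1$ everywhere, \eqref{eq:weight} gives
\[
\int_{|z-w|>r}\chi(z)(1+|z-w|)^{D+4}K(z-w)b_w(z)\,dz\le\frac{\chi(w)}{d^2}\le\int\chi(z)K(z-w)b_w(z)\,dz .
\]
Multiply by $\alpha_w$ and sum over $w$. This bounds the contribution of $|J_z|>r$ by \eqref{eq:influence}.
\end{proof}

\begin{lemma}\label{lem:torn}
For either kind of tilt, $\int\chi(z)\,\hE\iota(z)\,dz=\Ot(d^{-1/2}+\eps\ell^{-D/2})$. The same bound holds for $\int\chi(z)\,\hP(\text{a newcomer at $z$ is torn})\,dz$.
\end{lemma}

\begin{proof}
Divide $\mathbb T$ into cubes $Q$ of side $1/r$, with centers $z_Q$. For $z\in Q$, we have $\Lambda(z_Q)\le C\Lambda(z)$, and $K(z-w)\le CK(z_Q-w)$ whenever $|z-w|\le r$. A new man weakly lowers every $y_w$, so
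\[
\iota(z)\le d^{-10}+C\,\E[\log\Lambda(z_Q;\omega)-\log\Lambda(z_Q;\omega^z)\mid\omega].
\]
Apply Lemma~\ref{lem:mecke} to the function equal to $\chi(z_Q)\min(\log\Lambda(z_Q;\omega),2U)$ for $m\in Q$, divided by $CU$. We get
\[
\int\chi\,\hE\iota\le CU\,\hE Z+\Ot(d^{-10}+\eps\ell^{-D/2}),\qquad Z=\sum_Q\chi(z_Q)\,|\xi^M(Q)| .
\]
The terms of $Z$ are independent, and $\E Z=\Ot(d^{-1/2})$. By symmetrization, the $L^H$ norm of $Z-\E Z$ is at most twice that of $\sum_Q\pm\chi(z_Q)\xi^M(Q)$, with independent random signs. This is $O(\eps\ell^{-D/2})$ by \eqref{eq:bernstein}. Now \eqref{eq:holder} gives the first claim, and Lemma~\ref{lem:newcomer}(iii) gives the second.
\end{proof}

We can now show that $-\kappa\Delta\theta\approx\xi-\nu$. From here on, a function of position that appears without an argument inside an expectation, and is not being integrated, is evaluated at the origin.

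\begin{proposition}\label{prop:equation}
For either kind of tilt, if $\ell\ge r$ and $t=\ell^2$, then
\[
\bigl|\hE[\xi_t-\nu_t+\kappa\Delta\theta_t]\bigr|\le Cr^3\ell^{-3}+\Ot\bigl(\eps\ell^{-1-D/2}+d^{-1/2}\ell^{-2}\bigr).
\]
\end{proposition}

\begin{proof}
Let $h=p_t$. For any stable matching $\mu$, we have $(\xi-\nu)(h)=\frac1d\sum_{mw\in\mu}(h(m)-h(w))$. Average this over $\mu_M$ and $\mu_W$, and write the result as
\[
(\xi-\nu)(h)=\frac1{2d}\sum_w\nabla h(w)\cdot J_w-\frac1{2d}\sum_m\nabla h(m)\cdot J_m+\text{remainder}.
\]
By Lemma~\ref{lem:mecke} and Lemma~\ref{lem:newcomer}(ii), the two sums together have tilted expectation
\[
\frac\kappa2\,\hE\int\nabla h\cdot\nabla(\phi^*-\phi)+\Ot(\eps\ell^{-1-D/2})=-\kappa\,\hE\Delta\theta_t+\Ot(\eps\ell^{-1-D/2}).
\]

A pair $mw$ in both matchings adds to the remainder $1/d$ times the error of the trapezoid rule along the segment from $m$ to $w$. By \eqref{eq:weight}, this error is at most $C\ell^{-3}\chi(m)|J_m|^3(1+|J_m|/\ell)^{D+1}$. By Lemma~\ref{lem:mecke} and \eqref{eq:typical}, these pairs contribute at most $Cr^3\ell^{-3}+\Ot(\eps\ell^{-3-D/2})$.

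A pair in $\mu_M$ alone has a first-order Taylor error, which is at most $C\ell^{-2}\chi(m)|J_m|^2(1+|J_m|/\ell)^{D+1}$. Its man is torn. By Lemmas~\ref{lem:mecke} and~\ref{lem:torn} and \eqref{eq:typical}, these pairs contribute $\ell^{-2}\,\Ot(d^{-1/2}+\eps\ell^{-D/2})$. Pairs in $\mu_W$ alone are handled in the same way, using the woman.
\end{proof}

The term $r^3\ell^{-3}$ makes this equation useful only at lengths well above $r$. The following lemma covers shorter lengths.

\begin{lemma}\label{lem:flat}
For either kind of tilt and every fixed $A$, in $\hP$-probability,
\[
\sup_{|z|\le Ar}\Bigl(\bigl|\log\Lambda(z)-\log\Lambda(0)\bigr|+\bigl|\log\Lambda(z)+\log\Lambda^*(z)-\log d\bigr|\Bigr)=o(\log d).
\]
\end{lemma}

\begin{proof}
We first discard a small set of people, then pass to a limit, and finally show that the limit is constant. Call a man $m$ \emph{ordinary} if
\begin{enumerate}
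\item he is not torn, and $|J_m|\le r$;
\item $1/\log d\le x_m\Lambda(m)\le\log d$; and
\item his partner $w$, if he has one, satisfies $K(m-w)Y_{mw}\ge\Lambda(m)/(dr^{D+2})$.
\end{enumerate}
Define ordinary women symmetrically. Take $\ell=\sqrt{\kappa\log d}$, so that $K(\ell v)=d^{-|v|^2/2}$ and $r=O(\ell)$.

A newcomer at $z$ is ordinary with probability $1-o(1)$, on average against $\chi$. Indeed, condition 1 follows from Lemma~\ref{lem:torn} and \eqref{eq:typical}. For condition 2, we have $\PP(x_z\le s\mid\omega)\le s\Lambda$ and $\PP(x_z>s\mid\omega)\le e^{1-s\Lambda}$ for $s<1$, and his arrival halves $\Lambda(z)$ with probability at most $2\iota(z)$. For condition 3, there are $O(dr^D)$ women within distance $r$. By Lemma~\ref{lem:newcomer}(i), he picks one of them with $q_w<\Lambda/(dr^{D+1})$ with probability $O(1/r)$, and his partner has $Y_{zw}<y_w/r$ with probability at most $1/r$. So Lemma~\ref{lem:mecke} gives
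\begin{equation}\label{eq:ordinary}
\frac1d\sum_{v\text{ not ordinary}}\chi(v)\to0
\end{equation}
in $\hP$-probability. If the lemma were false, we could therefore pick a deterministic sequence of markets, with $d\to\infty$, in which the origin is typical, \eqref{eq:ordinary} holds, and the supremum is at least a fixed multiple of $\log d$.

On compact subsets of $\mathbb R^D$, the functions $\log\Lambda(\ell z)/\log d$ and $\log\Lambda^*(\ell z)/\log d$ are uniformly Lipschitz. Along a subsequence, they converge locally uniformly to Lipschitz functions $F,G:\mathbb R^D\to[0,1]$. Put mass $1/(d\ell^D)$ at $(m/\ell,w/\ell)$ for each matched pair of ordinary people. Along a further subsequence, these measures converge vaguely to a measure $\gamma$.

Both marginals of $\gamma$ are at most Lebesgue measure. An ordinary unmatched man has $\Lambda(m)\le\log d$. So, by condition 1 and \eqref{eq:ordinary}, the first marginal equals Lebesgue measure on $\{F>0\}$. Likewise, the second equals Lebesgue measure on $\{G>0\}$. Moreover,
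\begin{equation}\label{eq:dual}
F(z)+G(w)\ge1-\tfrac12|z-w|^2\quad\text{for all $z,w$, with equality $\gamma$-almost everywhere.}
\end{equation}
For the inequality, note that any fixed ball about $z$ eventually holds at least $d$ rescaled ordinary men. Keep only these men in the sum defining $\Lambda^*(\ell w)$, apply condition 2, and shrink the ball. For the equality, an ordinary pair has $Y_{mw}=y_w\le\log d/\Lambda^*(w)$. Condition 3 then gives $\Lambda(m)\Lambda^*(w)\le d^{1+o(1)}K(m-w)$.

It remains to show that $F$ is constant and $G=1-F$, which is a contradiction. By \eqref{eq:dual} and Rademacher's theorem, $w-z=\nabla F(z)=-\nabla G(w)$ for $\gamma$-almost every $(z,w)$. On $\{F=0\}$, the function $G$ takes its maximum value $1$. So on this set the second marginal is Lebesgue measure, and $\nabla G=0$ wherever it exists. The corresponding mass of $\gamma$ lies on the diagonal, so the first marginal is Lebesgue measure on $\{F=0\}$ too. By symmetry, both marginals are Lebesgue measure everywhere. Thus $T(z)=z+\nabla F(z)$ preserves Lebesgue measure.

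Let $P(z)=F(z)+\frac12|z|^2$. By \eqref{eq:dual}, $P$ has a supporting affine function at almost every point, so it is convex, and $T=\nabla P$. Since $T$ preserves measure, the image of any closed ball under the subdifferential $\partial P$ has at least the volume of the ball. By Alexandrov's theorem, $\partial P$ is differentiable almost everywhere \citep[Theorem 14.25]{villani}. Taking small balls gives $\det\nabla^2P\ge1$ almost everywhere, and hence $\operatorname{tr}\nabla^2P\ge D$ by the AM--GM inequality. The singular part of $\Delta P$ is nonnegative by convexity. Therefore $F$ is subharmonic, and by symmetry so is $G$.

By \eqref{eq:dual}, $F+G\circ T\le1$ and $|T(z)-z|\le\sqrt2$ almost everywhere. So the average of $F+G$ over a ball is at most $1+o(1)$ as its radius grows. The mean value inequality now gives $F(z)+G(w)\le1$ for all $z$ and $w$. Since $F(w)+G(w)\ge1$, we get $F(z)\le1-G(w)\le F(w)$ for all $z$ and $w$, as required.
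\end{proof}

\section{Probability of being unmatched}\label{sec:unmatched}

An unmatched man has few options, so the potential is high where he stands. We first show that it stays high when averaged over a much larger region. Let $\sigma(t)=t^{1-D/4}$ for $D\le3$, and $\sigma(t)=\sqrt{\log t}$ for $D\ge4$.

\begin{proposition}\label{prop:extreme}
Suppose $f\ge e^{-\sqrt d}$, and let $H=\log(d/f)$. Suppose $\log^2d\le t\le e^{3\sqrt d}$, and that $(\sqrt H\sigma(t)+\log t)/\sqrt d$ tends to zero faster than every power of $1/\log d$. Then
\[
\E[\nu_t\theta_t]\ge2f\left(\tfrac12\log d-\log H-o(\log d)\right)\qquad\text{and}\qquad\E[\nu_t^2]\le\frac{Cf\log d}{t}.
\]
\end{proposition}

\begin{proof}
Use tilt (B). Exchanging men and women preserves the law of the market and changes the signs of $\nu$ and $\theta$. Together with translation invariance, this gives, for $\tau\ge1$,
\begin{equation}\label{eq:symmetry}
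\hE\,\nu_{2\tau-1}=\frac{\E[\nu_\tau^2]}{2f}\ge0,\qquad\hE\,\theta_{2\tau-1}=\frac{\E[\nu_\tau\theta_\tau]}{2f}.
\end{equation}

We begin at short lengths. Let $a=\prod_w(1-q_w(0))$ be the conditional probability that a newcomer at the origin is unmatched. Then $\E a=f$ and $a\le e^{1-\Lambda(0)}$. When the origin is typical, $\log\Lambda(0)\le\log\Lambda(m)+Cr|m|$ for every $m$. A new man can only lower $\Lambda$, so \eqref{eq:mecke} gives
\[
\hE\log\Lambda\le\frac{\E[a\log\Lambda]}{f}+Cr\le\left(1+\frac{e^{-H}}f\right)\log(1+H)+Cr=\log H+o(\log d).
\]
In the second step, we split according to whether $\Lambda\le1+H$. Fix $A\ge1$ and let $s=(Ar)^2$. By Lemma~\ref{lem:newcomer}(ii), Lemma~\ref{lem:flat} (with an arbitrarily large constant), and $|\theta|\le U$,
\begin{equation}\label{eq:start}
\hE\,\theta_s=\tfrac12\log d-\hE\log\Lambda+o(\log d)\ge\tfrac12\log d-\log H-o(\log d).
\end{equation}

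Now integrate Proposition~\ref{prop:equation} over $\tau\in[s,2t-1]$, using $\Delta\theta_\tau=\partial_\tau\theta_\tau$. The function $h=\int_s^{2t-1}p_\tau\,d\tau$ has $\|h\|_2+\|h\|_\infty\le C\sigma(t)$, because $\|h\|_2^2=\iint p_{\tau+\tau'}(0)\,d\tau\,d\tau'$ and $p_\tau\le C\tau^{-D/2}$. So $\hE|\xi(h)|\le C\eps\sigma(t)=o(1)$ by \eqref{eq:holder} and \eqref{eq:bernstein}. The errors in Proposition~\ref{prop:equation} integrate to $O(r^2/A)+\Ot(\eps\sigma(t)+d^{-1/2}\log t)$. Hence
\[
\hE\,\theta_{2t-1}-\hE\,\theta_s=\frac1\kappa\int_s^{2t-1}\hE\,\nu_\tau\,d\tau+O\!\left(\frac{\log d}A\right)+o(1).
\]
The integral is nonnegative by \eqref{eq:symmetry}. Since $A$ is arbitrary, \eqref{eq:start} gives the first claim. For the second, the left side is at most $2U$, and $\E[\nu_\tau^2]$ is nonincreasing in $\tau$. So the integral is $O(\log d)$ and is at least $t\,\E[\nu_t^2]/(2f)$.
\end{proof}

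\paragraph{Proof of Theorem~\ref{thm1} for $D\ge4$.}
Fix $0<\beta<1/2$, and suppose $f\ge\exp(-d^{1/2-\beta})$ along a subsequence. Take $t=(d/f)^2=e^{2H}$. Then $(\sqrt H\sigma(t)+\log t)/\sqrt d=O(d^{-\beta})$, and Proposition~\ref{prop:extreme} gives $\E[\nu_t\theta_t]\ge\beta f\log d$ for large $d$.

On the other hand, $(\xi-\nu)_t(z)=\frac1d\sum_{mw\in\mu_M}(p_t(z-m)-p_t(z-w))$. Each term of the sum has $L^1$ norm at most $|J_m|\,\|\nabla p_t\|_1\le C|J_m|/\sqrt t$. Averaging over $z$ gives
\[
\E|\nu_t|\le\E|\xi_t|+Cr/\sqrt t=\Ot(f/d).
\]
So $\E[\nu_t\theta_t]=o(f)$, a contradiction. This proves the upper bound on $f$.

For the lower bound, with probability at least $1-Cd^{-2}$ no woman is within distance $d^{-3}$ of the origin. In that case every $q_w(0)$ is at most $1-d^{-6}$, so $-\log(1-q_w)\le Cq_w\log d$. Since $f=\E a$, we get, for every $s>0$,
\begin{equation}\label{eq:lower}
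f\ge e^{-Cs\log d}\bigl(\PP(\Lambda(0)\le s)-Cd^{-2}\bigr).
\end{equation}
By Lemma~\ref{lem:flat} with $\Gamma=1$, we have $\Lambda(0)\Lambda^*(0)\le d^{1+2\beta}$ with probability $1-o(1)$. By symmetry,
\begin{equation}\label{eq:median}
\PP(\Lambda(0)\le d^{1/2+\beta})\ge\tfrac12-o(1).
\end{equation}
Taking $s=d^{1/2+\beta}$ in \eqref{eq:lower} completes the proof, since $\beta$ is arbitrary.\qed

\paragraph{Proof of Theorem~\ref{thm1} for $D\le3$.}
Write $\avg{\cdot}$ for the average over the torus. Set
\[
t=d^{\frac2{4-D}}e^{-\sqrt{\log d}},\qquad L=\left(\frac{\kappa^2U^2d}2\right)^{\frac1{4-D}},\qquad\mathcal E=\frac{\kappa U^2}{L^2}.
\]
Then $t/L^2\to0$ and $\mathcal E=d^{o(1)}/t$. We have
\begin{equation}\label{eq:slack}
\E[\nu_t\theta_t]\ge(1-o(1))\,2fU-o(\mathcal E).
\end{equation}
This follows from Proposition~\ref{prop:extreme} if $f\ge d^{-10}$, and from $\E|\nu_t|\le2f$ otherwise. For fixed $V\in[\frac12,2]$, define
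\[
\Phi(V)=\E\max_{|h|\le VU}\avg{\xi_th-\frac\kappa2|\nabla h|^2},
\]
where $h$ ranges over the Sobolev space $W^{1,2}(\mathbb T)$. We will show that $2fU$ is approximately the slope of $\Phi$ at $V=1$.

Maximizers exist, and by strict concavity in $\nabla h$ they differ by constants. Let $h^\star$ be the largest one. It is monotone in the market. Indeed, suppose $\xi_t\le\xi_t'$, and let $h,h'$ be the largest maximizers of the corresponding objectives $I,I'$. Then $I(h\wedge h')+I'(h\vee h')\ge I(h)+I'(h')$. So $h\vee h'$ maximizes $I'$, which forces $h\le h'$.

Now let $h$ be either $h^\star$ or $\theta_t$, and put $\mathcal R=\xi-\nu+\kappa\Delta\theta$. By translation invariance, $\E\avg{h\,\mathcal R_t}=\E[h_{t/2}\mathcal R_{t/2}]$. Apply Proposition~\ref{prop:equation}, with $\ell=\sqrt{t/2}$, to the two tilts $\Gamma=1$ and $\Gamma=2+h_{t/2}(0)/(2U)$ of kind (A). Since $d^{-1/2}\ell^{-D/2}\le\ell^{-2}$, we get $\E\avg{h\,\mathcal R_t}=\Ot(\ell^{-3}+d^{-1/2}\ell^{-2})=o(\mathcal E)$. That is,
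\begin{equation}\label{eq:weak}
\E\avg{\xi_th}=\E\avg{\nu_th}+\kappa\,\E\avg{\nabla\theta_t\cdot\nabla h}+o(\mathcal E).
\end{equation}
Taking $h=h^\star$ in \eqref{eq:weak} and completing the square gives
\[
\Phi(V)\le2fUV+\frac\kappa2\E|\nabla\theta_t|^2+o(\mathcal E).
\]
The function $\theta_t$ is feasible for $V=1$. Taking $h=\theta_t$ in \eqref{eq:weak} and using \eqref{eq:slack} gives
\[
\Phi(1)\ge(1-o(1))\,2fU+\frac\kappa2\E|\nabla\theta_t|^2-o(\mathcal E).
\]
Therefore
\begin{equation}\label{eq:slope}
\Phi(V)-\Phi(1)\le2fU\,(V-1+o(1))+o(\mathcal E).
\end{equation}

To evaluate the left side, we replace $\xi$ by $\sqrt{2/d}\,\zeta$, where $\zeta$ is standard white noise. Independently in each unit cube $Q$, couple $\sqrt{d/2}\,\xi(Q)$ and $\zeta(Q)$ by their quantiles. Their difference has first absolute moment $O(d^{-1/2})$, by the $L^1$ Berry--Esseen theorem, and bounded fourth moment. So its variance is $O(d^{-1/3})$. Replacing $p_t$ by its averages over unit cubes changes it by $O(t^{-1/2-D/4})$ in $L^2$. Hence, at every point,
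\[
\E\bigl|\xi_t-\sqrt{2/d}\,\zeta_t\bigr|\le Cd^{-1/2}t^{-D/4}(d^{-1/6}+t^{-1/2})\le Cd^{-1/6}/t=o(\mathcal E/U).
\]
For white noise on a torus of side $S$, define
\begin{equation}\label{eq:psi}
\Psi_S(\tau,V)=\E\max_{|h|\le V}\avg{\zeta_\tau h-\frac12|\nabla h|^2}.
\end{equation}
Measuring lengths in units of $L$ and heights in units of $U$, we obtain $\Phi(V)=\mathcal E\,\Psi_{R/L}(t/L^2,V)+o(\mathcal E)$.

Proposition~\ref{prop:continuum} in the appendix now gives $\Phi(V)-\Phi(1)=\mathcal E\,(\Xi(V)+o(1))$. Here $\Xi$ is smooth, $\Xi(1)=0$, and $\Xi'(1)>0$, with $\Xi'(1)=1/(4\pi)$ when $D=2$. Use \eqref{eq:slope} with $V<1$ and with $V>1$, and let $V\to1$. This shows that $2fU/\mathcal E\to\Xi'(1)$. Since $U\sim\frac12\log d$,
\[
f\sim\Xi'(1)\,\frac{\log d}{8\pi}\left(\frac{32\pi^2}{d\log^2d}\right)^{\frac2{4-D}}.
\]
This is the claimed formula, and for $D=2$ it reads $f\sim1/(d\log d)$.\qed

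\section{Average rank of a partner}\label{sec:rank}

\paragraph{Proof of Theorem~\ref{thm2}.}
By symmetry, it suffices to treat the men. First consider $\mu_M$. A woman $w$ counts toward a newcomer's rank exactly when they are acquainted and he prefers her to every other woman on his menu. Given $\omega$, this has probability $K(z-w)b_w(z)$. By \eqref{eq:mecke}, \eqref{eq:typical}, and Lemma~\ref{lem:newcomer}(i), the average rank in $\mu_M$ is within constant factors of $d\,\E[1/\Lambda]$. Any other stable matching gives a weakly larger average. Only torn men contribute to the increase, and a man's number of acquaintances is Poisson with mean at most $d$. So Lemma~\ref{lem:torn}, with $\Gamma=1$ and $\ell=1$, bounds the increase by $\Ot(\sqrt d)$. It remains to estimate $\E[1/\Lambda]$. Fix a small $\beta>0$.

Suppose $D\ge4$. By \eqref{eq:lower} and Theorem~\ref{thm1}, $\PP(\Lambda(0)\le d^{1/2-\beta})=O(d^{-2})$. Together with \eqref{eq:median}, and since $\beta$ is arbitrary, this gives $\E[1/\Lambda]=d^{-1/2+o(1)}$.

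Suppose $D\le3$, and take $t$ as in the proof of Theorem~\ref{thm1}. Then $f=d^{o(1)}/t$, so Proposition~\ref{prop:extreme} gives
\[
\E[\nu_t\theta_t]\ge(1-o(1))\,2fU\qquad\text{and}\qquad\E[\nu_t^2]\le f^2d^{o(1)}.
\]
Let $B$ be the event $|\theta_t(0)|>(1-\beta)U$. Since $|\theta_t|\le U$ and $\E|\nu_t|\le2f$, the first bound forces $\E[|\nu_t|\one_B]\ge f$ for large $d$. By the second bound and Cauchy--Schwarz, $\PP(B)\ge d^{-o(1)}$. By symmetry, $\theta_t(0)>(1-\beta)U$ with probability $d^{-o(1)}$. On this event, apart from a negligible probability, $\phi_t(0)\le2\beta U+1$, because $\phi^*\le2U$ at typical points. Jensen's inequality and translation invariance give
\[
1\ge\E[1/\Lambda]\ge\E e^{-\phi}\ge\E e^{-\phi_t}\ge d^{-\beta-o(1)}.
\]
Since $\beta$ is arbitrary, $\E[1/\Lambda]=d^{-o(1)}$.\qed

\section{Comparison to random matching}\label{sec:greedy}

In randomized greedy matching \citep{df}, acquainted pairs are examined in a uniformly random order, and a pair is matched if both of its members are still free. \citet{peng} observed that on a long cycle this leaves more people alone than stable matching does, $1/e^2$ against $1/9$, and asked about other graphs. In our model, the ratio grows at least polynomially in $d$. The reason is that greedy matching cannot move a local surplus very far. The proof uses the standard decay of degrees during a random greedy process, as in \citet{bfs}.

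\begin{proposition}\label{prop:greedy}
In every fixed dimension, the probability $f^*(d)$ that a given person is unmatched under randomized greedy matching is at least $d^{-1/2}(\log d)^{-C}$ for large $d$. Hence $f^*(d)/f(d)\ge d^{1/6-o(1)}$.
\end{proposition}

\begin{proof}
Let each acquainted pair appear at time $X_{mw}$, and run the process on $\omega$ and $\omega^z$ together. At any time, exactly one person is free in one run and not in the other. Call this person the \emph{token}. The token starts as the newcomer, and passes to its partner whenever it is matched.

Given the positions and the past, a pair that has not appeared by time $s$ does so at rate $K/(1-sK)$, which lies between $K$ and $K/(1-s)$. In either run, let $S_v(s)$ be the sum of $K(v-v')$ over free people $v'$ on the side opposite $v$. It is nonincreasing in $s$, and a free person $v$ is matched at rate at least $S_v(s)$. So the probability that $v$ is ever free while $sS_v(s)>C\log d$ is at most $d^{-C}$.

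Take $C$ large. With probability $1-o(1)$, every $v$ within distance $d$ of $z$ has $S_v(s)\le C\min(d,\log d/s)$ while free, has no acquaintance farther away than $\log d$, and is in no pair that appears after time $1-d^{-C}$. While these bounds hold, the token moves at rate at most $C\min(d,\log d/s)/(1-s)$, whose integral up to $1-d^{-C}$ is $O(\log^2d)$. So with probability $1-o(1)$ it makes at most $\log^3d$ moves, and it ends within distance $\log^4d$ of $z$.

Let $B$ be a ball of radius $\log^4d$, and let $2B$ be the concentric ball of twice the radius. Define $\nu^*$ like $\nu$, using the greedy matching. The newcomer adds mass $1/d$ to $\nu^*$ at the final position of the token. By \eqref{eq:mecke},
\[
\E[\nu^*(2B)\,\xi^M(B)]\ge\frac{|B|}{2d}.
\]
But $|\xi^M(B)|\le\sqrt{|B|/d}\,\log d$ except with probability $e^{-c\log^2d}$. So the left side is at most $2f^*|2B|\sqrt{|B|/d}\,\log d+d^{-10}$. This gives the bound on $f^*$, and Theorem~\ref{thm1} gives the ratio.
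\end{proof}

\section{Conclusion}\label{sec:conclusion}

In our model, the chance of being left alone depends on the dimension of the space, and not only on how many people one knows. Below dimension four, chance imbalances between the two sides make it polynomial in $d$, and they push the average rank of both sides up to $d^{1-o(1)}$.

Our proofs use the Gaussian form of $K$, most importantly in Lemma~\ref{lem:newcomer}(ii). We expect the same exponents when people know everyone within a fixed radius, but we have not proved this. For $D\ge4$, we have determined $\log(1/f)$ only up to a factor $d^{o(1)}$, and it is open whether it is asymptotic to $\sqrt d$. Finally, the imbalances we study need two sides. A party at which anyone may talk to anyone, as at Peng's table, may behave quite differently.

\appendix

\section{Proof of Theorem 1 (Supplement)}

We prove the limit used at the end of Section~\ref{sec:unmatched}, for the function $\Psi_S$ defined in \eqref{eq:psi}.

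\begin{proposition}\label{prop:continuum}
Let $D\le3$ and $V\in[\frac12,2]$. As $\tau\to0$ with $S\tau\to\infty$, the difference $\Psi_S(\tau,V)-\Psi_S(\tau,1)$ converges to
\[
\Xi(V)=\begin{cases}
a_1(V^{2/3}-1)&\text{if }D=1,\\
\frac1{4\pi}\log V&\text{if }D=2,\\
a_3(1-V^{-2})&\text{if }D=3,
\end{cases}
\]
where $a_1$ and $a_3$ are positive constants.
\end{proposition}

\begin{proof}
We first let $S\to\infty$. Consider the same maximization on a cube of side $S$, using white noise on $\mathbb R^D$, with either zero or free boundary values. Truncating $h$ at plus or minus the distance to the boundary changes it only within distance $V$ of the boundary, and raises $|\nabla h|^2$ by at most $1$. So the two expected maxima differ by $O((1+\tau^{-D/4})/S)$. Tiling a much larger cube by such cubes shows that they have a common limit $\Psi(\tau,V)$, which lies between them. The maximum over periodic $h$ also lies between them. Finally, build the torus noise from the noise in the cube. For $S\ge\sqrt\tau$, the Gaussian decay of the heat kernel shows that the two versions of $\zeta_\tau$ differ by $O(\tau^{1/2-D/4}/S)$ in expected average absolute value. Hence $\Psi_S\to\Psi$, and
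\[
|\Psi_S(\tau,V)-\Psi(\tau,V)|\le C\tau^{-D/4}/S\qquad(\tau\le1\le S).
\]
It therefore suffices to prove the claim for $\Psi$.

Next we subtract the part of $\Psi$ that does not feel the constraint. Let
\[
\Psi^\circ(\tau)=\frac{(8\pi)^{-D/2}\,\tau^{1-D/2}}{D/2-1}\quad(D=1,3),\qquad\Psi^\circ(\tau)=-\frac{\log\tau}{8\pi}\quad(D=2).
\]
Its derivative is $-(8\pi\tau)^{-D/2}$, which is $-\E\zeta_\tau^2$ on $\mathbb R^D$. Put $N(\tau)=\Psi(\tau,1)-\Psi^\circ(\tau)$ and $k=V^{4/(4-D)}$. Rescaling lengths by $\sqrt k$ and heights by $V$ gives $\Psi(\tau,V)=(V^2/k)\,\Psi(\tau/k,1)$. Substituting the formula for $\Psi^\circ$,
\begin{equation}\label{eq:scaling}
\Psi(\tau,V)-\Psi(\tau,1)=\frac{V^2}kN(\tau/k)-N(\tau)+\one\{D=2\}\,\frac{\log V}{4\pi}.
\end{equation}
The factor $V^2/k$ equals $V^{2/3}$, $1$, and $V^{-2}$ for $D=1,2,3$. So we must show that $N(0+)$ exists and is finite, and that it is positive for $D=1$ and negative for $D=3$.

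On the torus, let $h$ be a maximizer for $V=1$, and let $Z=\{|h|=1\}$. We use the standard regularity of obstacle problems with smooth data \citep[Chapter IV]{ks}: $h\in W^{2,2}$, we have $\Delta h+\zeta_\tau=\zeta_\tau\one_Z$ almost everywhere, and $h\zeta_\tau\ge0$ almost everywhere on $Z$. The maximum is locally Lipschitz in $\tau$. Wherever it is differentiable, its derivative is
\begin{equation}\label{eq:derivative}
\avg{h\,\Delta\zeta_\tau}=\avg{\zeta_\tau\Delta h}=-\avg{\zeta_\tau^2}+\avg{\zeta_\tau^2\one_Z}.
\end{equation}
So $\Psi(\tau,1)$ is nonincreasing in $\tau$, and $N$ is nondecreasing.

By concavity, replacing $h$ by any $h'$ with $|h'|\le\frac12$ changes the objective by at most $\avg{\zeta_\tau\one_Z(h'-h)}\le-\frac12\avg{|\zeta_\tau|\one_Z}$. Therefore
\[
\E\avg{|\zeta_\tau|\one_Z}\le2\bigl(\Psi_S(\tau,1)-\Psi_S(\tau,\tfrac12)\bigr).
\]
For $\tau\le1$, the Gaussian variable $\zeta_\tau(0)$ has standard deviation $O(\tau^{-3/4})$. Splitting according to whether $|\zeta_\tau|\le\tau^{-7/8}$ gives
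\[
\E\avg{\zeta_\tau^2\one_Z}\le C+2\tau^{-7/8}\bigl(\Psi_S(\tau,1)-\Psi_S(\tau,\tfrac12)\bigr).
\]
Integrate \eqref{eq:derivative}, let $S\to\infty$, and apply \eqref{eq:scaling} with $V=\frac12$. For this $V$ and $s\le1$, we have $s\le s/k\le16$, so $|N(s/k)|\le|N(s)|+|N(16)|$ by monotonicity. We obtain
\[
|N(\tau)|\le C+C\int_\tau^1s^{-7/8}|N(s)|\,ds\qquad(0<\tau\le1).
\]
By Gr\"onwall's inequality, $N$ is bounded near $0$. Being monotone, it has a finite limit $N(0+)$.

When $D=1$, we have $\Psi^\circ(0+)=0$, so $N(0+)=\Psi(0+,1)\ge\Psi(1,1)$. This is positive, as the test function $h=\delta\tanh\zeta_1$ shows for small $\delta>0$. When $D=3$, we have $\Psi(\tau,1)\le\E|\zeta_\tau|\le C\tau^{-3/4}$, while $\Psi^\circ(\tau)=c\tau^{-1/2}$. So $N(0+)\le N(\tau)<0$ for large $\tau$. The proposition follows from \eqref{eq:scaling}, with $a_D=|N(0+)|$.
\end{proof}

\end{document}
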